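# Private Estimation for Generalized Linear Models via Nonlinear Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage scores allow a least-squares estimate to be released efficiently under differential privacy from a nearly linear number of records, with no bound on the covariates and no dependence on their conditioning. We obtain the same guarantee for logistic regression and other generalized linear models, where the scores depend on the very estimate that must be protected. The adjoint operator of a nonlinear map shows that small nonlinear leverage scores make the estimate stable. To find the records that violate this condition without first knowing the estimate, we use the fact that the scores are convex in the dual variables.

The resulting $(\varepsilon,\delta)$-private algorithm solves $O(\log(1/\delta)/\varepsilon)$ convex programs. On every dataset whose scores are at most $h\le c\,\varepsilon/\log(1/\delta)$, it returns the empirical minimizer plus Gaussian noise whose covariance is $O(h\log(1/\delta)/\varepsilon^2)$ times the inverse Hessian. Both the range of $h$ and the error are optimal up to constants. Even for least squares, this improves the best known range, $h\lesssim\varepsilon^2/\log^2(1/\delta)$.

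## 1. Introduction

Fitting a generalized linear model (GLM) amounts to solving

$$
\min_{\theta\in\mathbb R^d}\Big\{\mathcal L(\theta)=\sum_{i=1}^n\ell_i(\langle x_i,\theta\rangle)\Big\},\tag{1}
$$

where $x_i$ is a covariate vector and $\ell_i$ is a convex loss that encodes the $i$th response. For example, $\ell_i(u)=\log(1+e^u)-y_iu$ gives logistic regression. We write $\hat\theta$ for the minimizer and $H=\nabla^2\mathcal L(\hat\theta)$.

Problem (1) is unaffected by a linear change of the covariates. Its standard differentially private solvers lose this property. They clip and perturb in a geometry fixed in advance, so their error grows with the condition number of the data. Learning the geometry privately first takes on the order of $d^{3/2}$ records. For least squares, Brown et al. (2024) avoided both costs by filtering records according to their leverage scores and residuals. To our knowledge, it has remained open whether an efficient algorithm can do the same for logistic regression.

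In this paper, we resolve this question. Our goal is an algorithm that is private on all inputs and satisfies

$$
\max_i\,x_i^\top H^{-1}x_i\le h\quad\Longrightarrow\quad\tilde\theta\sim\mathcal N\big(\hat\theta,\ \sigma^2H^{-1}\big),\qquad\sigma^2=O\Big(\frac{h\log(1/\delta)}{\varepsilon^2}\Big).\tag{2}
$$

We start from the idea of Rajmohan & Roosta (2025): an adjoint operator turns a nonlinear model into a linear one with a parameter-dependent matrix, and the leverage scores of this matrix identify the influential records. They use these scores for subsampling and observe empirically that the scores expose outliers. Privacy calls for a worst-case version of that observation. The difficulty is that one outlier can move the parameter at which all the scores are computed.

**Contributions.**

1. We give a deterministic filter for nonlinear leverage scores. If deleting some unknown $k\le c/h$ records makes all scores $O(h)$, the filter finds $O(k)$ records whose deletion does so.
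2. We achieve (2) for all $h\le c\,\varepsilon/\log(1/\delta)$, for a class of losses that covers logistic, least-squares and Poisson regression. For logistic regression with sub-Gaussian covariates of unknown covariance, $\widetilde O(d/\varepsilon)$ records suffice.
3. We prove matching lower bounds for the range of $h$ and for the error. We also show that $h$ need not be known.

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For $S\subseteq[n]$, $\mathbf 1_S$ is its indicator vector and $S^c$ its complement. The letters $c,C$ denote positive absolute constants unless stated otherwise. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\Lambda=\log(1/\delta)$.

## 2. Background and Related Work

Two datasets of size $n$ are *neighbors* if they differ in one record $(x_i,\ell_i)$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(Z)\in E]\le e^\varepsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$. It may decline to answer by returning $\perp$.

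**Private Estimation in Linear Models.** Estimating a covariance matrix privately in spectral norm requires about $d^{3/2}$ samples (Kamath et al., 2022; Narayanan, 2023). For mean estimation, Brown et al. (2023) and Kuditipudi et al. (2023) bypassed this cost by shaping the noise with a stable, non-private covariance estimate.

Brown et al. (2024) extended this approach to least squares with bounded leverage and residuals. They obtain (2) when the leverage is at most of order $\varepsilon^2/\Lambda^2$. For sub-Gaussian data and accuracy $\alpha$, their sample size is

$$
\widetilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt\Lambda}{\alpha\varepsilon}+\frac{d\Lambda^2}{\varepsilon^2}\Big).\tag{3}
$$

The estimator of Liu et al. (2022) needs fewer samples but takes exponential time. The sum-of-squares estimator of Anderson et al. (2025), for Gaussian covariates, uses a sample size quadratic in $d$.

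**Private Estimation in Nonlinear Models.** Output, objective and gradient perturbation (Chaudhuri et al., 2011; Bassily et al., 2014) rely on known norm bounds. For well-conditioned designs, Cai et al. (2020) showed that the optimal rate in GLMs is $\sqrt{d/n}+d/(\varepsilon n)$, up to logarithms. Asi et al. (2025) adapt to local curvature by certifying it privately. Their certificates use a known bound on the covariates and, in the scalings they discuss, a sample size superlinear in $d$. General reductions from robustness (Asi et al., 2023) are not computationally efficient.

Several of our ingredients have earlier sources:

- Leverage diagnostics for logistic regression go back to Pregibon (1981), and self-consistent downweighting appears in Krasker & Welsch (1982).
- Secant matrices are standard in GLM analysis (Filippi et al., 2010). Our smoothness condition is that of Bach (2010).
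- We use propose-test-release (Dwork & Lei, 2009), with a ladder of thresholds as in Brown et al. (2023).
- Charging the removal of inliers to that of outliers comes from robust statistics (Diakonikolas et al., 2016).

The main new ingredient is the convex program of Section 3.3.1.

## 3. Private Nonlinear Estimation: Our Approach

In least squares, the gradient is affine in $\theta$, so the effect of changing a record can be read off from leverage scores. The adjoint operator gives an exact substitute for this structure.

### 3.1. Adjoint Operator and Nonlinear Scores

**Definition 3.1 (Admissible Loss).** A $C^2$ function $\ell:\mathbb R\to\mathbb R$ is *admissible* if it is bounded below, $|\ell'|\le1$, $\ell''>0$, and $\log\ell''$ is concave and 1-Lipschitz.

All records have admissible losses, and covariates are arbitrary. The Lipschitz condition says that

$$
e^{-|t|}\ell''(u)\le\ell''(u+t)\le e^{|t|}\ell''(u).\tag{4}
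$$

Integrating the left inequality over $t\in\mathbb R$ shows that $\ell''\le1$.

**Example 3.1 (Logistic Regression).** The loss $\log(1+e^u)-yu$ is admissible for every $y\in[0,1]$, since $(\log\ell'')'=-\tanh(u/2)$.

**Example 3.2 (Least Squares).** Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(r)=\exp(-\max\{|r|-1,0\})$. For a scale $R>0$, the loss $\frac12\rho(u-y/R)$ is admissible for every $y\in\mathbb R$. If all least-squares residuals are at most $R$ in absolute value, then $R\hat\theta$ is exactly the least-squares estimate and $H=X^\top X/2$, where $X$ has rows $x_i$.

**Example 3.3 (Poisson Regression).** For counts clipped to $[0,Y]$, take $(e^u-yu)/(2Y)$ on $u\le\log Y$, continued with $\ell''(u)=Ye^{-u}/2$. This loss is admissible. It gives the Poisson maximum likelihood estimate whenever the counts and fitted means are at most $Y$.

Let $f_i(\theta)=\ell_i'(\langle x_i,\theta\rangle)$. Its adjoint operator in the sense of Rajmohan & Roosta (2025), based at $\theta$ instead of the origin, is

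$$
f_i^\star(\theta,\theta')=\int_0^1\nabla f_i\big(\theta+t(\theta'-\theta)\big)\,dt=D_i(\theta,\theta')\,x_i .
$$

Here $D_i$ is the average of $\ell_i''$ between $\langle x_i,\theta\rangle$ and $\langle x_i,\theta'\rangle$. For weights $w\in[0,1]^n$, let $\mathcal L_w(\theta)=\sum_iw_i\ell_i(\langle x_i,\theta\rangle)$. Then

$$
\nabla\mathcal L_w(\theta')-\nabla\mathcal L_w(\theta)=\Big(\sum_iw_iD_i(\theta,\theta')\,x_ix_i^\top\Big)(\theta'-\theta).\tag{5}
$$

**Definition 3.2 (Nonlinear Leverage Scores).** The weights $w$ are *regular* if $\{x_i:w_i>0\}$ spans $\mathbb R^d$ and $\mathcal L_w$ has a minimizer $\theta_w$, which is then unique. In that case, set

$$
H_w=\nabla^2\mathcal L_w(\theta_w),\qquad\tau_i(w)=x_i^\top H_w^{-1}x_i\quad(i\in[n]).
$$

We call $w$ *$\eta$-flat* if it is regular and $\tau_i(w)\le\eta$ whenever $w_i>0$. These notions apply to a set $S$ through $\mathbf 1_S$, and to a dataset through $S=[n]$.

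**Remark 3.1.** The score $\tau_i$ is the leverage of record $i$ in the matrix of (5) at $\theta=\theta'=\theta_w$, without its own factor $w_iD_i$. We omit this factor because a record with little curvature can still have a large gradient.

Rajmohan & Roosta (2025) remove the dependence of their scores on $\theta$ by comparing them with linear scores through a single curvature ratio. That would not give (2). Consider logistic regression with $N$ records at $e_1$ with balanced labels, and $N^2$ records at $e_2$ of which $N$ are positive. This dataset is $4/N$-flat. Yet its largest linear leverage, divided by the largest $\beta$ with $H\succeq\beta X^\top X$, exceeds 1.

### 3.2. Parameter-dependent Stability

Identity (5) shows that flat weights have a stable minimizer and a stable Hessian.

**Proposition 3.1.** *Let $w$ be $\eta$-flat, let $w'\in[0,1]^n$, and suppose that $m=\|w-w'\|_1$ satisfies $m\eta\le1/100$. Assume either that (a) $\tau_i(w)\le\eta$ whenever $w_i'>0$, or that (b) $w'$ is $\eta$-flat. Then $w'$ is regular,*

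$$
\|\theta_{w'}-\theta_w\|_{H_w}\le3m\sqrt\eta,\qquad\|H_w^{-1/2}H_{w'}H_w^{-1/2}-I\|_{\mathrm F}\le5m\eta,
$$

*and $e^{-6m\eta}\tau_i(w)\le\tau_i(w')\le e^{6m\eta}\tau_i(w)$ for every $i\in[n]$.*

The proof is in Appendix A.1. Changing one record changes the curvature of all the others, so the Hessian perturbation can have full rank. Its Frobenius norm nevertheless carries no factor of $d$. This is what permits noise shaped by $H^{-1}$ at a linear sample size.

### 3.3. Parameter-independent Filtering

Fix $h>0$ and an integer $k\ge1$ such that $kh$ is at most a sufficiently small absolute constant. Call $S\subseteq[n]$ a *core* if $|S^c|\le k$ and $S$ is $3h$-flat.

A private algorithm that is accurate on flat datasets must also behave well on nearby datasets, which need not be flat. Two tasks remain:

1. Given only that a core exists, find a large flat subset without knowing the core's minimizer.
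2. Convert this subset into weights that change by $O(1)$ in $\ell_1$ norm between neighbors.

#### 3.3.1. Finding a Flat Subset

We parametrize the scores by the dual variables $a_i=\ell_i'(u_i)$ instead of by $\theta$. Let $I_i\subseteq[-1,1]$ be the closure of the range of $\ell_i'$, and let $\varphi_i$ be the convex conjugate of $\ell_i$. Define $V_i$ on $I_i$ by

$$
V_i(\ell_i'(u))=\ell_i''(u),
$$

with $V_i=0$ at the endpoints.

**Proposition 3.2.** *For an admissible loss, $0\in I$, the conjugate $\varphi$ is finite and continuous on $I$, and $V$ is concave and 1-Lipschitz.*

*Moreover, fix $\bar u\in\mathbb R$ and let $B(a)=\varphi(a)+\ell(\bar u)-a\bar u$, a nonnegative convex function that vanishes at $\ell'(\bar u)$. If $a\in I$, $s=V(a)$ and $|g|\le1/4$, then $a-sg\in I$ and*

$$
B(a-sg)\le\tfrac32B(a)+3sg^2,\qquad s\le3\ell''(\bar u)+3B(a).\tag{6}
$$

The proof is in Appendix A.2. The concavity of $V$ is a known characterization of log-concavity (Bobkov, 1996).

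**Definition 3.3 (Dual Scores).** For $U\subseteq[n]$, let $\mathcal A_U$ be the set of $a\in\prod_{i\in U}I_i$ such that

$$
\sum_{i\in U}a_ix_i=0\qquad\text{and}\qquad M(a):=\sum_{i\in U}V_i(a_i)x_ix_i^\top\succ0.
$$

The dual scores are $\lambda_i(a)=x_i^\top M(a)^{-1}x_i$.

Since each $V_i$ is concave, $\mathcal A_U$ is a convex set, and

$$
\lambda_i(a)=\sup_v\big\{2\langle x_i,v\rangle-v^\top M(a)v\big\}
$$

is a convex function. We can therefore penalize large scores in the Fenchel dual of (1).

Let $\Omega=\sum_{i=1}^n(\max_{I_i}\varphi_i-\min_{I_i}\varphi_i)$, which equals $n\log2$ for logistic regression. Let $q\ge4$ be the smallest integer with $2^q\ge\max\{nq,4\Omega+2\}$. Define the convex function

$$
\Phi_U(a)=\sum_{i\in U}\varphi_i(a_i)+\sum_{i\in U}\nu_i(a),\qquad\nu_i(a)=\Big(\frac{\lambda_i(a)}{24h}\Big)^q.\tag{7}
$$

Unless $U$ is already flat, a minimizer of (7) places a constant share of the penalty on outliers.

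**Proposition 3.3.** *Let $U$ be the disjoint union of a $4h$-flat set $G$ and a set $O$ with $|O|\le k$. Then $\mathcal A_U$ is nonempty. If $a\in\mathcal A_U$ satisfies $\Phi_U(a)\le\inf\Phi_U+1/q$, then either $U$ is $400h$-flat or*

$$
\sum_{i\in G}\nu_i(a)\le61\sum_{i\in O}\nu_i(a).
$$

*Proof.* Put $\bar u_i=\langle x_i,\theta_G\rangle$. Let $\bar a_i=\ell_i'(\bar u_i)$ on $G$ and $\bar a_i=0$ on $O$. Then $\sum_U\bar a_ix_i=0$ and $M(\bar a)\succeq H_G$, so $\bar a\in\mathcal A_U$. Write $t=1/q$, $\nu(A)=\sum_{i\in A}\nu_i(a)$ and $\varphi(a)=\sum_U\varphi_i(a_i)$.

*Effect of moving toward $\bar a$.* Suppose that $a'\in\mathcal A_U$ satisfies

$$
M(a')\succeq(1-2t)M(a)+tH_G.\tag{8}
$$

For every $i$, this gives $\nu_i(a')\le(1-2/q)^{-q}\nu_i(a)\le16\nu_i(a)$. For $i\in G$ with $x_i\ne0$, use the formula $1/(x^\top M^{-1}x)=\min\{v^\top Mv:\langle x,v\rangle=1\}$ to get

$$
\frac1{\lambda_i(a')}\ge\frac{1-2t}{\lambda_i(a)}+\frac t{4h}\ge\frac{1+t}{\max\{\lambda_i(a),12h\}}.
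$$

Since $(1+t)^q\ge2$, it follows that $\nu_i(a')\le\frac12\nu_i(a)+2^{-q}$ on $G$. We sum these bounds and use $n2^{-q}\le t$ together with $\Phi_U(a')\ge\Phi_U(a)-t$. This gives

$$
\tfrac12\nu(G)\le15\nu(O)+2t+\varphi(a')-\varphi(a).\tag{9}
$$

*Case 1: some $\lambda_i(a)$ exceeds $48h$.* Then $\nu(U)\ge2^q$. The point $a'=(1-t)a+t\bar a$ satisfies (8) by concavity, and

$$
2t+\varphi(a')-\varphi(a)\le\tfrac12+\Omega\le\tfrac14\nu(U).
$$

Thus (9) yields $\nu(G)\le61\nu(O)$.

*Case 2: all $\lambda_i(a)$ are at most $48h$.* Changing $a$ on $O$ could now cost more in $\varphi$ than it saves in penalty. We keep those coordinates fixed and restore feasibility inside $G$.

Let $s_i=V_i(a_i)\le1$ and $M_G=\sum_Gs_ix_ix_i^\top$. The terms from $O$ sum to at most $48kh\,M(a)$, so $M_G\succeq M(a)/2$. Hence

$$
x_i^\top M_G^{-1}x_i\le96h\qquad(i\in U).\tag{10}
$$

For $i\in G$, define $g_i=x_i^\top M_G^{-1}\sum_{j\in O}a_jx_j$. By (10) and $|a_j|\le1$,

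$$
|g_i|\le96kh\le\tfrac14,\qquad\sum_Gs_ig_i^2\le96k^2h,\qquad\sum_Gs_ig_ix_i=\sum_Oa_jx_j .
$$

Set $a_j'=a_j$ on $O$, and

$$
a_i'=(1-2t)a_i+t\bar a_i+t(a_i-s_ig_i)\qquad(i\in G).
$$

By Proposition 3.2, this is a convex combination of points of $I_i$, so concavity gives (8). Since $\sum_Ga_ix_i=-\sum_Oa_jx_j$ and $\sum_G\bar a_ix_i=0$, we have $\sum_G(a_i'-a_i)x_i=0$. Hence $a'\in\mathcal A_U$, and also $\sum_G(a_i'-a_i)\bar u_i=0$.

Let $B_i$ be the function of Proposition 3.2 at $\bar u_i$, and put $\mathcal B=\sum_GB_i(a_i)$. Convexity and (6) give

$$
\varphi(a')-\varphi(a)=\sum_G\big(B_i(a_i')-B_i(a_i)\big)\le t\big(288k^2h-\mathcal B/2\big).
$$

If $\mathcal B\ge4+576k^2h$, then (9) gives $\nu(G)\le30\nu(O)$.

Otherwise $12h\mathcal B\le1$, because $kh$ is small. Since $x_ix_i^\top\preceq4hH_G$ on $G$, the second inequality in (6) gives

$$
M_G\preceq3H_G+12h\mathcal B\,H_G\preceq4H_G .
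$$

By (10), $\tau_i(\mathbf 1_G)\le384h$ for all $i\in U$. Proposition 3.1(a), with $\eta=384h$ and $m\le k$, now shows that $U$ is $400h$-flat. ∎

**Algorithm 1 (Filter).** Start with $U=[n]$ and counters $\pi_i=0$. While $U$ is not $400h$-flat:

1. Find $a\in\mathcal A_U$ with $\Phi_U(a)\le\inf\Phi_U+1/q$. Fail if $\mathcal A_U$ is empty.
2. For each $i\in U$, add $\nu_i(a)/\max_{j\in U}\nu_j(a)$ to $\pi_i$.
3. Delete from $U$ every $i$ with $\pi_i\ge1$. Fail if $|U^c|>123k$.

Return $U$. Each round deletes a record, so there are $O(k)$ rounds on any input.

**Proposition 3.4.** *If a core exists, Algorithm 1 returns a $400h$-flat set $U$ with $|U^c|\le123k$.*

*Proof.* Let $S$ be a core. We show by induction that $\sum_S\pi_i\le61\sum_{S^c}\pi_i$. Counters never exceed 2, so this inequality implies that at most $122k$ members of $S$ have been deleted, and that $|U^c|\le123k$.

By Proposition 3.1(a), $G=S\cap U$ is then $4h$-flat. If another round takes place, Proposition 3.3 with $O=U\setminus S$ shows that it is feasible and preserves the inequality. ∎

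#### 3.3.2. Stabilizing the Weights

The outputs of Algorithm 1 on neighbors may differ in $\Theta(k)$ records. We remove this dependence by iterating toward self-consistent weights. For regular $w$, define

$$
\Psi(w)_i=\psi(\tau_i(w)),\qquad\psi(\tau)=\min\big\{1,\max\{0,\,2-\tau/(4h)\}\big\}.
$$

The function $\psi$ equals 1 on $[0,4h]$, vanishes beyond $8h$, and is 2-Lipschitz in $\log\tau$. Call $w$ *settled* if it is $10h$-flat and $\|w-\Psi(w)\|_1\le1$.

**Algorithm 2 (Stable Weights).** Run Algorithm 1 on the dataset $Z$. Set $w^0=\mathbf 1_U$ and $w^{t+1}=\Psi(w^t)$, and let $w=w^T$ with $T=2+\lceil\log_2k\rceil$. If Algorithm 1 fails, an iterate is not regular, or $w$ is not settled, return the *defect* $\kappa(Z)=k$. Otherwise return $w$ and the defect

$$
\kappa(Z)=\min\Big\{k,\ \min_{j\in\{0,1,\dots\}}\big(j+\#\{i:\tau_i(w)>he^{300hj}\}\big)\Big\}.
$$

**Proposition 3.5.** *If $S$ is a core, Algorithm 2 returns settled weights that equal 1 on $S$.*

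*Proof.* Say that $w$ is *close* if it is regular and every $\tau_i(w)$ is within a factor $e^{0.1}$ of $\tau_i(\mathbf 1_S)$. By Propositions 3.4 and 3.1(b), $w^0$ is close.

Suppose that $w$ is close. Then $\Psi(w)$ equals 1 on $S$, since $3e^{0.1}<4$. It is supported on indices with $\tau_i(\mathbf 1_S)\le8e^{0.1}h$. Proposition 3.1(a), applied from $\mathbf 1_S$ with $\eta=9h$ and $m\le k$, shows that $\Psi(w)$ is close. It is also $10h$-flat, since $8e^{0.2}<10$.

Thus the iterates with $t\ge1$ are $10h$-flat and differ only on $S^c$. By Proposition 3.1(b),

$$
\|w^{t+2}-w^{t+1}\|_1\le120kh\,\|w^{t+1}-w^t\|_1\le\tfrac12\|w^{t+1}-w^t\|_1 .
$$

As $\|w^2-w^1\|_1\le k$, the iterate $w^T$ is settled. ∎

**Proposition 3.6.** *Let $Z,Z'$ be neighbors with $\kappa(Z)<k$. Then Algorithm 2 returns weights $w,w'$ on the two datasets, both equal to 1 outside a set of at most $k$ indices. Moreover, $\kappa(Z')\le\kappa(Z)+2$ and*

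$$
\|\theta_{w'}-\theta_w\|_{H_w}\le48\sqrt h,\qquad\|H_w^{-1/2}H_{w'}H_w^{-1/2}-I\|_{\mathrm F}\le250h.\tag{11}
$$

*The bounds (11) also hold with $w$ and $w'$ exchanged.*

*Proof.* Let $i_0$ be the index of the changed record, and put $S=\{i\ne i_0:\tau_i(w)\le2h\}$. Since $\kappa(Z)<k$ and $e^{300hk}\le2$, we have $|S^c|\le k$. Since $w$ is settled, $\|w-\mathbf 1_S\|_1\le k+1$. Proposition 3.1(a) shows that $S$ is $3h$-flat.

As $S$ omits $i_0$, it is a core of both datasets. By Proposition 3.5, both $w$ and $w'$ are settled and equal 1 on $S$.

Regard $w$ and $w'$ as weights on the $n+1$ records of the two datasets, and let $m=\|w-w'\|_1\le k+1$. By Proposition 3.1(b), their scores agree within a factor $e^{60mh}$. There are three contributions to $m$:

- The two versions of record $i_0$ contribute at most 2.
- The distances of $w$ and $w'$ from their images under $\Psi$ contribute at most 2.
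- Each other index outside $S$ contributes at most a further $120mh$.

Hence $m\le4+120kh\,m$, so $m\le5$. Proposition 3.1(b) now gives (11) in both directions.

The scores of the common records agree within $e^{300h}$. Replacing $j$ by $j+1$ in the definition of the defect, and counting record $i_0$, gives $\kappa(Z')\le\kappa(Z)+2$. ∎

Since $\kappa\le k$ always, the defect changes by at most 2 between any two neighbors. It can therefore be tested privately.

**Algorithm 3 (Release).** Given $\varepsilon,\delta,h$, set $k=2\lceil8\varepsilon^{-1}\log(8/\delta)\rceil+3$ and $\sigma^2=C_0h\Lambda/\varepsilon^2$.

1. Run Algorithm 2.
2. Draw $J\in\{0,\dots,k-1\}$ with $\Pr[J=j]\propto\exp(-\varepsilon|j-(k-1)/2|/8)$.
3. If $\kappa(Z)>J$, return $\perp$. Otherwise return $\tilde\theta\sim\mathcal N(\theta_w,\sigma^2H_w^{-1})$.

These steps combine to give our main result.

**Theorem 3.1 (Main Result).** *There are absolute constants $c_0,C_0>0$ such that, for $0<h\le c_0\varepsilon/\Lambda$, Algorithm 3 has the following properties.*

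1. *It is $(\varepsilon,\delta)$-private on all datasets with admissible losses.*
2. *On every $h$-flat dataset, its output has law $\mathcal N(\hat\theta,\sigma^2H^{-1})$. In particular, $\mathbb E\|\tilde\theta-\hat\theta\|_H^2=C_0\,dh\Lambda/\varepsilon^2$.*
3. *It solves $O(\Lambda/\varepsilon)$ convex programs, each of the form (7) or a weighted form of (1), and otherwise uses polynomially many arithmetic operations.*

*Proof.* A small $c_0$ makes $kh$ small, as required. On an $h$-flat dataset, $[n]$ is a core, so Proposition 3.5 gives $w=\mathbf 1$ and $\kappa=0$. This proves the second claim. The third follows from the number of rounds.

For privacy, let $Z,Z'$ be neighbors. If both defects equal $k$, both outputs are $\perp$. Otherwise Proposition 3.6 applies, and each output is a function of the variable $J-\kappa$ and an independent Gaussian draw.

The two laws of $J-\kappa$ are shifts of each other by at most 2. Their probabilities agree within $e^{\varepsilon/4}$ on the common support, and each has mass at most $\delta/4$ outside it. By (11) and Appendix A.3, the two Gaussian laws are $(\varepsilon/2,\delta/2)$-indistinguishable. Composition completes the proof. ∎

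**Remark 3.2.** Theorem 3.1 needs no bound on the covariates, on $\hat\theta$, on the condition number, or on the smallest curvature. For least squares, it has the same order of noise as Brown et al. (2024), and its range of leverage is larger by a factor of order $\Lambda/\varepsilon$. Their algorithm is cheaper to run, since it uses only linear algebra. As is customary for output perturbation, we assume real arithmetic and exact minimization of $\mathcal L_w$. Program (7) only has to be solved to accuracy $1/q$.

## 4. Applications and Optimality

**Regression Tasks.** Suppose that a least-squares problem has leverage at most $L\le c\,\varepsilon/\Lambda$ and residuals at most $R$. Apply Theorem 3.1 to Example 3.2 with $h=2L$. The output $R\tilde\theta$ is Gaussian, centered at the least-squares estimate, with covariance

$$
4C_0R^2L\Lambda\varepsilon^{-2}(X^\top X)^{-1}.
$$

Sub-Gaussian designs have $L=O((d+\log n)/n)$ with high probability. The last term of (3) therefore improves from $d\Lambda^2/\varepsilon^2$ to $d\Lambda/\varepsilon$.

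**Classification Tasks.** The next result does not require the logistic model to be correctly specified.

**Corollary 4.1.** *Let $(x_i,y_i)\in\mathbb R^d\times[0,1]$ be i.i.d. with unknown $\Sigma=\mathbb E\,xx^\top\succ0$, and suppose that $\|\langle v,x\rangle\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$. Suppose that the population logistic loss has a minimizer $\theta^\circ$ with $\|\theta^\circ\|_\Sigma\le K$. There are constants $C_1,C_2$, depending only on $K$, such that the following holds with $d'=d+\log n$. If $n\ge C_2d'\Lambda/\varepsilon$, then with probability at least $0.9$, Algorithm 3 with $h=C_1d'/n$ satisfies*

$$
\|\tilde\theta-\theta^\circ\|_\Sigma\le C_2\Big(\sqrt{\frac dn}+\frac{\sqrt{dd'\Lambda}}{\varepsilon n}\Big).
$$

Up to logarithms, this is the optimal rate of Cai et al. (2020) for well-conditioned designs, now attained for every $\Sigma$. The proof is in Appendix A.4.

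**Unknown Leverage.** The parameter $h$ can itself be chosen privately. For logistic regression, the algorithm then needs nothing beyond the data and $(\varepsilon,\delta)$.

**Corollary 4.2.** *Let $n\ge2$ and $\delta\le1/n$. There is an $(\varepsilon,\delta)$-private algorithm that solves $O(\varepsilon^{-1}\Lambda\log n)$ convex programs and has the following property. On every regular dataset with $h_*:=\max_ix_i^\top H^{-1}x_i\le c\,\varepsilon/\Lambda$, with probability at least $0.9$,*

$$
\|\tilde\theta-\hat\theta\|_H^2\le C(d+\Lambda)\,h_*\Lambda/\varepsilon^2 .
$$

The proof is in Appendix A.5.

**Lower Bounds.** Neither the range nor the error in Theorem 3.1 can be improved by more than a constant factor, even with unlimited computation.

**Theorem 4.1.** *Let $\delta\le\min\{\varepsilon^2,c\}$, and count the output $\perp$ as an infinite error.*

1. *Let $N<\varepsilon^{-1}\log(\varepsilon/(2\delta))$ be a positive integer. Consider least-squares datasets of size $Nd$ with zero residuals and leverage $1/N$. No $(\varepsilon,\delta)$-private algorithm achieves a fixed finite error bound with probability $1/2$ on all of them.*
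2. *Let $d\ge\Lambda$ and $h\le\varepsilon/\Lambda$. For some $n=O(d/h)$, every $(\varepsilon,\delta)$-private algorithm satisfies $\|\tilde\theta-\hat\theta\|_H^2\ge c\,dh\Lambda/\varepsilon^2$ with probability at least $4/5$ on some $h$-flat logistic dataset of size $n$. The same holds for least squares with residuals at most $R=1$.*

The proof is in Appendix A.6.

## 5. Conclusions and Further Thoughts

We showed that the largest nonlinear leverage score determines, in the worst case, when and how accurately a GLM estimate can be released privately. The adjoint operator provides the stability estimate, and convexity in the dual variables lets us enforce small scores before the estimate is known. Proposition 3.4 is also a guarantee for outlier removal that can be used without privacy.

Our lower bounds concern the class of all flat datasets. They do not show that $d\Lambda/\varepsilon$ samples are necessary under a particular distribution. We have not optimized constants or carried out a finite-precision analysis. Nonsmooth losses and models with hidden layers remain open.

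## A. Appendix

### A.1. Proof of Proposition 3.1

Assume that $m>0$. We first prove case (a), with constants 2 and 4 in place of 3 and 5.

Change coordinates so that $H_w=I$. Then $\|x_i\|^2\le\eta$ on both supports. Put $s_i=\ell_i''(\langle x_i,\theta_w\rangle)$ and $A=\sum_iw_i's_ix_ix_i^\top$. Since $s_i\le1$ and $|\ell_i'|\le1$,

$$
\|A-I\|_{\mathrm F}\le m\eta\le0.01,\qquad\|\nabla\mathcal L_{w'}(\theta_w)\|\le m\sqrt\eta .
$$

In particular, the covariates in the support of $w'$ span $\mathbb R^d$.

If $\|\Delta\|=2m\sqrt\eta$, then $|\langle x_i,\Delta\rangle|\le0.02$ on that support. By (4) and (5),

$$
\langle\nabla\mathcal L_{w'}(\theta_w+\Delta),\Delta\rangle\ge0.99e^{-0.02}\|\Delta\|^2-m\sqrt\eta\,\|\Delta\|>0 .
$$

So the convex function $\mathcal L_{w'}$ has a minimizer within distance $2m\sqrt\eta$ of $\theta_w$.

Now let $\Delta=\theta_{w'}-\theta_w$. By (4), $H_{w'}-A=\sum_iw_i's_ib_ix_ix_i^\top$ with $|b_i|\le1.1|\langle x_i,\Delta\rangle|$. For symmetric $E$ with $\|E\|_{\mathrm F}=1$, Cauchy–Schwarz gives

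$$
\Big|\sum_iw_i's_ib_i\,x_i^\top Ex_i\Big|\le\Big(\sum_iw_i's_ib_i^2\Big)^{1/2}\Big(\eta\sum_iw_i's_i\|Ex_i\|^2\Big)^{1/2}\le1.1\|\Delta\|_A\sqrt{\eta\operatorname{tr}(EAE)}\le3m\eta .
$$

Hence $\|H_{w'}-I\|_{\mathrm F}\le4m\eta$.

For case (b), let $\bar w$ be the coordinatewise minimum of $w$ and $w'$, so that $\|w-\bar w\|_1+\|w'-\bar w\|_1=m$. Case (a) applies to the pairs $(w,\bar w)$ and $(w',\bar w)$. It gives $H_{w'}\preceq(1.04/0.96)H_w\preceq1.1H_w$. The triangle inequality then gives the first two bounds with constants 3 and 5.

In both cases, $(1-5m\eta)H_w\preceq H_{w'}\preceq(1+5m\eta)H_w$, which implies the bound on the scores. ∎

### A.2. Proof of Proposition 3.2

Since $\ell$ is bounded below, $0\in I$. The function $\ell''$ is integrable and log-concave, so it has exponential tails. Thus $\ell$ has affine asymptotes, and $\varphi$ is finite and continuous on $I$. In the interior of $I$, we have $\varphi'=(\ell')^{-1}$ and $\varphi''=1/V$.

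The function $V$ is locally Lipschitz in the interior, and $V'(\ell'(u))=(\log\ell'')'(u)$ almost everywhere. This derivative is nonincreasing and bounded by 1 in absolute value. Also, $V$ tends to zero at the endpoints. So $V$ is concave and 1-Lipschitz on $I$, and $V(a)$ is at most the distance from $a$ to either endpoint. In particular, $a-sg\in I$.

If $s=0$, then (6) is immediate. Otherwise write $a=\ell'(u)$ and $r=|u-\bar u|$. By (4),

$$
B(a)=\ell(\bar u)-\ell(u)-\ell'(u)(\bar u-u)\ge s(e^{-r}+r-1)\ge\frac{sr^2}{2+r}.
$$

If $r\le1$, then $s\le e\,\ell''(\bar u)$. If $r>1$, then $s\le3B(a)$. This proves the second inequality in (6).

Between $a$ and $a-sg$, we have $V\ge s/2$. Since $|B'(a)|=r$, Taylor's theorem gives

$$
B(a-sg)\le B(a)+s|g|r+sg^2 .
$$

For $r\ge2$, use $|g|r\le r/4$. For $r<2$, use $|g|r\le r^2/8+2g^2$. In both cases, $s|g|r\le B(a)/2+2sg^2$, which proves the first inequality. ∎

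### A.3. Privacy of the Gaussian Draw

Change coordinates so that $H_w=I$. Put $E=H_{w'}-I$ and $b=(\theta_w-\theta_{w'})/\sigma$. By (11),

$$
\|E\|_{\mathrm F}\le250h\le\tfrac12,\qquad\|b\|\le48\varepsilon/\sqrt{C_0\Lambda}.
$$

At the point $\theta_w+\sigma\xi$, with $\xi\sim\mathcal N(0,I)$, the log ratio of the two densities is

$$
\tfrac12\big(\xi^\top E\xi-\operatorname{tr}E\big)+\tfrac12\big(\operatorname{tr}E-\log\det(I+E)\big)+\xi^\top(I+E)b+\tfrac12b^\top(I+E)b .
$$

The second term is at most $\|E\|_{\mathrm F}^2$, and the fourth is at most $\|b\|^2$. By the Hanson–Wright inequality (Vershynin, 2018) and the Gaussian tail bound, the first and third sum to at most $C(\|E\|_{\mathrm F}\Lambda+\|b\|\sqrt\Lambda)$ with probability at least $1-\delta/2$.

The total is at most $\varepsilon/2$ when $c_0$ is small and $C_0$ is large. The same argument applies with $w$ and $w'$ exchanged. ∎

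### A.4. Proof of Corollary 4.1

Flatness and the conclusion of Theorem 3.1(2) are preserved by linear changes of coordinates, so assume that $\Sigma=I$. Constants in this proof depend on $K$.

By the Paley–Zygmund inequality, there is $p>0$ such that $\Pr[|\langle v,x\rangle|\ge1/2]\ge3p$ for all unit vectors $v$. By Chebyshev's inequality, for $\|\theta\|\le K+1$ the set

$$
\big\{x:\ |\langle v,x\rangle|\ge1/2,\ \ |\langle\theta,x\rangle|\le(K+1)/\sqrt p\big\}
$$

has probability at least $2p$. These sets are Boolean combinations of four halfspaces, so their VC dimension is $O(d)$. When $n\ge Cd$, with probability $0.99$ each of them contains at least $pn$ sample points. On this event, $\nabla^2\mathcal L(\theta)\succeq cnI$ for all $\|\theta\|\le K+1$.

The gradient $\nabla\mathcal L(\theta^\circ)$ is a sum of independent centered vectors, and $\mathbb E\|\nabla\mathcal L(\theta^\circ)\|^2\le nd$. So its norm is at most $10\sqrt{nd}$ with probability $0.99$. It follows that $\hat\theta$ exists, that $\|\hat\theta-\theta^\circ\|\le C\sqrt{d/n}<1$, and that $H\succeq cnI$.

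With probability $0.99$, we also have $\max_i\|x_i\|^2\le Cd'$. The dataset is then $h$-flat for a suitable $C_1$. By Theorem 3.1 and Markov's inequality, $\|\tilde\theta-\hat\theta\|^2\le C\sigma^2d/n$ with probability $0.99$. Substituting $\sigma^2$ completes the proof. ∎

### A.5. Proof of Corollary 4.2

Use the parameters $\varepsilon_0=\varepsilon/2$ and $\delta_0=\delta^{20}$. The corresponding $k$ satisfies $\varepsilon_0k\ge320\log n$. Consider the values $h_j=2^j/n$, $j\ge0$, that Theorem 3.1 allows for these parameters, and let $\kappa_j$ be the defect at $h_j$.

Choose $j$ with probability proportional to $4^{-j}\exp(-\varepsilon_0\kappa_j/4)$, and run Algorithm 3 with $(\varepsilon_0,\delta_0,h_j)$. Each $\kappa_j$ has sensitivity 2, so the choice of $j$ is $\varepsilon_0$-private (McSherry & Talwar, 2007). The whole procedure is private by composition.

Since $\sum_i\ell_i''(\langle x_i,\hat\theta\rangle)\,x_i^\top H^{-1}x_i=d$, we have $h_*\ge1/n$. Let $j_*$ be the first index with $h_{j_*}\ge h_*$. Then $h_{j_*}\le2h_*$ and $\kappa_{j_*}=0$. Comparison with the weight of $j_*$ gives

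$$
\Pr[j>j_*+2]\le\tfrac1{48},\qquad\Pr[\kappa_j\ge k/4]\le\tfrac43n^2e^{-\varepsilon_0k/16}<0.01 .
$$

Also, $\Pr[J<k/4]\le e^{-\varepsilon_0(k/4-1)/8}<0.01$. So with probability at least $0.95$, the algorithm releases an estimate with $h_j\le8h_*$.

In that case, $\|w-\mathbf 1\|_1\le k$ by Proposition 3.6. Proposition 3.1(a), applied from $\mathbf 1$ with $\eta=h_*$, gives $\|\theta_w-\hat\theta\|_H\le3k\sqrt{h_*}$ and $H_w\succeq H/2$. Markov's inequality for the Gaussian noise completes the proof. ∎

### A.6. Proof of Theorem 4.1

We use group privacy. If $Z$ and $Z'$ differ in $g$ records, then

$$
\Pr[\mathcal M(Z)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal M(Z')\in E]+\delta/\varepsilon\big).\tag{12}
$$

*Part 1.* Let $Z_y$ contain $N$ copies of each basis vector, with response $y$ at $e_1$ and response 0 elsewhere. Let $E_y$ be the event that the output is within the claimed error bound of the solution for $Z_y$. As $y\to\infty$, $\Pr[\mathcal M(Z_0)\in E_y]\to0$. Then (12) gives $1/2\le e^{N\varepsilon}\delta/\varepsilon$, contradicting the assumption on $N$.

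*Part 2.* Put

$$
b=\lfloor\Lambda/2\rfloor,\qquad g=\lfloor b/(16\varepsilon)\rfloor,\qquad N=\lceil3/h\rceil .
$$

The assumptions make $b$ larger than any fixed constant we need. They also give $1\le g\le N$ and $\delta/\varepsilon\le e^{-b}$.

Take $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates. For each block, draw an independent uniform vector $v\in\{\pm b^{-1/2}\}^b$ supported on that block. The dataset contains $N$ copies of each of $\pm e_1,\dots,\pm e_d$, and $g$ copies of each $v$.

For logistic regression, give every record the label 1. On each block, the minimizer is $tv$, where

$$
N\sqrt b\,\tanh\big(t/(2\sqrt b)\big)=g/(1+e^t).
$$

The root lies in $(0,1)$ because $g\le N$, and $\tanh z\le z$ gives $t\ge g/(2N)$. Also, $H\succeq2N\ell''(1)I\succeq(N/3)I$.

For least squares, give the copies of $v$ the response 1 and all other records the response 0. The minimizer is $tv$ with $t=g/(2N+g)$, all residuals are at most 1, and $H\succeq NI$.

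In both cases, the dataset is $h$-flat, $t\ge g/(3N)$ and $H\succeq(N/3)I$.

Call a block *recovered* if the output on that block is within distance $t/2$ of $tv$. Its signs then agree with those of $v$ in at least $3b/4$ coordinates. If the $g$ copies of $v$ are replaced by zero covariates, the output is independent of $v$. By Hoeffding's inequality, recovery then has probability at most $e^{-b/8}$. By (12), its probability on the original dataset is at most

$$
e^{b/16}(e^{-b/8}+e^{-b})\le1/10 .
$$

By Markov's inequality, with probability at least $4/5$, at least half of the blocks are not recovered. On this event,

$$
\|\tilde\theta-\hat\theta\|_H^2\ge\frac N3\cdot\frac{t^2}4\cdot\frac d{4b}\ge\frac{g^2d}{432\,Nb}\ge c\,\frac{dh\Lambda}{\varepsilon^2}.
$$

Some fixed choice of the vectors $v$ attains this probability. ∎
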